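\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The exact penalty threshold for order selection in finite mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of components of a finite mixture is commonly chosen by penalised likelihood. For components that are Lipschitz in an $m$-dimensional parameter, \citet{NN} proved consistency whenever the penalty vanishes and its increments are of larger order than $n^{-1}\log n$. We replace this requirement by one that is necessary and sufficient. A criterion is consistent for all models satisfying their assumptions if and only if the price of the $l$th component vanishes and is at least $\{ml\log n-O(1)\}/n$. The smallest consistent penalty of BIC form is therefore $mk(k+1)(2n)^{-1}\log n$, which is quadratic in the order $k$. The BIC itself can overestimate the order, almost surely, for every $m$ and every true order. Our sufficient conditions extend to unbounded candidate orders. With an additional term of size $n^{-1}\log\log n$, they give almost sure consistency and, under misspecification, selection of the smallest Kullback--Leibler optimal order. The results apply to Gaussian, Laplace, Student $t$, and regression mixtures.
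\end{abstract}

\section{Introduction}

Finite mixtures describe populations that consist of several groups, and the number of groups must usually be inferred from the data. An information criterion (IC) does this by charging each candidate model a penalty. In this text, we determine exactly how large the penalty must be when the component densities are only known to be Lipschitz in their parameters. We work in the setting of \citet{NN}, which is as follows.

Let $X_1,X_2,\dots$ be independent and identically distributed (IID) on $\mathbb{X}$, with law $P$ and density $f_0$ relative to a measure $\mathfrak{m}$. Given component densities $\phi(\cdot;\theta)$, $\theta\in\mathbb{T}\subset\mathbb{R}^m$, write $[k]=\{1,\dots,k\}$ and
\[
\mathcal{M}_k^\phi=\Big\{f_k(\cdot;\psi)=\sum_{z=1}^k\pi_z\phi(\cdot;\theta_z):\psi=(\pi_1,\dots,\pi_k,\theta_1,\dots,\theta_k)\in\mathbb{S}_k\Big\},
\]
where $\mathbb{S}_k$ is the product of the probability simplex and $\mathbb{T}^k$. Densities that agree almost everywhere are identified. The true order $k_0$ is the least $k$ with $f_0\in\mathcal{M}_k^\phi$. Put $\ell_{k,n}(\psi)=-n^{-1}\sum_{i=1}^n\log f_k(X_i;\psi)$. For a bound $\bar k\ge2$ and deterministic penalties $\pen_{k,n}$, the IC estimator is
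\[
\hat k_n=\min\underset{k\in[\bar k]}{\arg\min}\Big\{\min_{\psi\in\mathbb{S}_k}\ell_{k,n}(\psi)+\pen_{k,n}\Big\}.
\]
We allow $\bar k=\infty$, with $[\infty]=\mathbb{N}$ and $\hat k_n=\infty$ if there is no minimiser. The estimator is consistent if $\Prob(\hat k_n=k_0)\to1$. It depends on the penalty only through the scaled increments
\[
D_{l,n}=n\,(\pen_{l,n}-\pen_{l-1,n}).
\]
The Bayesian information criterion (BIC) has $D_{l,n}=\frac12(m+1)\log n$.

\citet{Leroux} showed that such criteria do not underestimate the order in large samples. Overestimation is harder to exclude. \citet{Keribin} did so for the BIC under identifiability and moment conditions on five derivatives of $\phi$, and \citet{Gassiat} under entropy conditions on normalised scores. For smooth location mixtures, \citet{GvH} removed the bound $\bar k$ and found that $n^{-1}\log\log n$ is the smallest rate giving almost sure consistency. For Poisson and Gaussian components, \citet{CGG} removed the bound by coding arguments, using cumulative sums of BIC-like penalties. More recently, \citet{Mendes} has treated penalised least squares with dependent errors, and \citet{GN} the minimax problem for separated Gaussian location mixtures.

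Our starting point is \citet[Thm.~8]{NN}, which needs neither derivatives nor identifiability. Under Assumptions A1--A5 below and with $\bar k<\infty$, it states that $\hat k_n$ is consistent if
\begin{equation}\label{eq:old}
\pen_{k,n}\to0\qquad\text{and}\qquad D_{l,n}/\log n\to\infty
\end{equation}
for all $k$ and $l$. These are their conditions B1 and B2. They cover the $\nu$-BIC and the $\epsilon$-BIC, which multiply the BIC penalty by a $\nu$-fold iterated logarithm and by $(\log n)^\epsilon$, respectively. The proof uses an inequality of \citet{vdG} with unspecified constants. It shows that some large multiple of $\log n$ would also do, but it neither identifies the multiple nor decides whether the BIC is consistent.

We prove that, for $\bar k<\infty$, an IC is consistent for all models satisfying A1--A5 \emph{if and only if}
\begin{equation}\label{eq:new}
D_{l,n}/n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\,(D_{l,n}-ml\log n)>-\infty
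\end{equation}
for $2\le l\le\bar k$. The threshold for $D_{l,n}$ is thus located up to a bounded term, and the boundary case is consistent. Since the threshold grows with $l$, cumulative penalties like those of \citet{CGG} are unavoidable at this level of generality, and the BIC can fail. We also address two questions left open in \citet[Secs.~2.4 and 5]{NN}. The bound $\bar k$ can be removed with no further regularity, and penalties of size $n^{-1}\log n$ can select the most parsimonious optimal model under misspecification.

Section~\ref{sec:main} gives our tools, assumptions, and main results. Section~\ref{sec:ex} contains examples, Section~\ref{sec:lim} describes the limits of the theory, and Section~\ref{sec:disc} concludes. The technical results are proved in the Appendix.

\section{Main results}\label{sec:main}

\subsection{Technical preliminaries}

Write $Pg=\E g(X_1)$ and $P_ng=n^{-1}\sum_{i=1}^ng(X_i)$. For a positive function $u$, let
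\[
S_n(u)=\sum_{i=1}^n\log u(X_i),\qquad\rho(u)=1-P\sqrt u.
\]
The functional $\rho$ is convex, and $P(\sqrt u-1)^2=2\rho(u)$ when $Pu=1$. The letter $C$ denotes a finite constant that may change between occurrences. Nets are taken in the norm $\|\cdot\|_1$.

We use three standard facts. First, a class that is indexed continuously by a compact Euclidean set and has an integrable envelope is Glivenko--Cantelli (GC); that is, $\sup_g|P_ng-Pg|\to0$ almost surely \citep[Example~19.8]{vdV}. Second, if such a class takes values in $[0,1]$ and is Lipschitz in its index with a $P$-integrable constant, then
\begin{equation}\label{eq:donsker}
\sup_g|P_ng-Pg|=O_{\Prob}(n^{-1/2}).
\end{equation}
Indeed, its bracketing numbers are polynomial in $\mathcal{L}_1(P)$, hence also in $\mathcal{L}_2(P)$, so it is Donsker \citep[Example~19.7 and Thm.~19.5]{vdV}. Third, Ville's inequality states that a nonnegative supermartingale with $W_0=1$ satisfies $\Prob(\sup_nW_n\ge x)\le1/x$.

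The next two lemmas bound the gain from optimising mixing weights.

\begin{lem}\label{lem:hull}
Let $u_1,\dots,u_k$ be positive functions with $Pu_z\le1$, and let $\mathcal{U}$ be their convex hull.
\begin{enumerate}
\item[(i)] For all $n$ and $t$, $\Prob\{\max_{u\in\mathcal{U}}S_n(u)\ge t\}\le\{e(n+1)\}^ke^{-t}$.
\item[(ii)] There is a constant $C_k$, depending only on $k$, such that for all integers $M\ge3$ and all $t\ge\log M$,
\[
\Prob\Big\{\max_{M/2\le n\le M}\ \max_{u\in\mathcal{U}}S_n(u)\ge t\Big\}\le C_kt^{k-1}e^{-t}.
\]
\end{enumerate}
\end{lem}

The proof of (ii) adapts the shrinking argument of \citet{BK} for universal portfolios. The factor $t^{k-1}$ is too large for the boundary case of \eqref{eq:new}. It can be removed when the family is a segment and the sample size is Poisson.

\begin{lem}\label{lem:segment}
Let $N$ be Poisson with mean $n$ and independent of the data, and put $Y(u)=S_N(u)-n(Pu-1)$. There is an absolute constant $C_0$ such that, for every positive $u\in\mathcal{L}_1(P)$, every measurable $w$ with $|w|\le1$, and every $t\in\mathbb{R}$,
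\[
\Prob\Big\{\max_{|s|\le1/2}Y\big(u(1+sw)\big)\ge t\Big\}\le C_0e^{-t}.
\]
\end{lem}

For a fixed sample size and a segment that starts at the constant function $1$, \citet{Ming} prove an inequality of this type with constant one. Our segments need not contain $1$, and we use a different argument, based on Fourier inversion.

\subsection{Assumptions}

The model assumptions are those of \citet{NN}, with the same labels.
\begin{description}
\item[A1] The data are IID with a density $f_0$ of true order $k_0\in[\bar k]$.
\item[A2] The set $\mathbb{T}\subset\mathbb{R}^m$ is compact, and $\phi>0$.
\item[A3] The function $\phi(x;\theta)$ is measurable in $x$ and continuous in $\theta$.
\item[A4] The function $\max_{\theta\in\mathbb{T}}|\log\phi(\cdot;\theta)|$ is $P$-integrable.
\item[A5] We have $|\phi(x;\theta)-\phi(x;\theta')|\le L_\phi(x)\|\theta-\theta'\|_1$ for all $x,\theta,\theta'$, where $\max_{\theta}\phi(\cdot;\theta)+L_\phi\le G_2$ for some $G_2\in\mathcal{L}_1(\mathfrak{m})$.
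\end{description}
Our penalty conditions are as follows. The first three are imposed for each $l\in[\bar k]\setminus\{1\}$.
\begin{description}
\item[B1*] $D_{l,n}/n\to0$.
\item[B2*] $\liminf_{n\to\infty}(D_{l,n}-ml\log n)>-\infty$.
\item[B3] $D_{l,n}\ge ml\log n+(l+1)\log\log n$ for all large $n$.
\item[B4] Either $\bar k<\infty$, or for each $k$ there is an $l_k$ such that $n(\pen_{l,n}-\pen_{k,n})\ge(m+4)l\log n$ whenever $l,n\ge l_k$.
\end{description}
Condition \eqref{eq:old} implies B1* and B3, and B3 implies B2*. We use B3 for almost sure statements and B4 for very large candidate orders. None of our sufficiency results needs A4 when A1 holds.

\subsection{Consistency results}

For a positive reference density $f_*$, define
\[
r_\theta=\frac{\phi(\cdot;\theta)}{f_*},\qquad u_\psi=\sum_{z=1}^k\pi_zr_{\theta_z},\qquad\Lambda_{k,n}=\max_{\psi\in\mathbb{S}_k}S_n(u_\psi).
\]
Then $\hat k_n$ is the smallest maximiser of $\Lambda_{k,n}-n\,\pen_{k,n}$. Under A1 we always take $f_*=f_0$. In that case A5 gives, with $H=G_2/f_0\in\mathcal{L}_1(P)$,
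\begin{equation}\label{eq:lip}
Pr_\theta=1,\qquad r_\theta\le H,\qquad|r_\theta-r_{\theta'}|\le H\|\theta-\theta'\|_1.
\end{equation}
Our first bound needs only the following consequence of \eqref{eq:lip}:
\begin{equation}\label{eq:weak}
Pr_\theta\le1,\qquad|\log(1+r_\theta)-\log(1+r_{\theta'})|\le H\|\theta-\theta'\|_1,\qquad PH<\infty.
\end{equation}

\begin{lem}\label{lem:path}
For IID data, under A2, A3, and \eqref{eq:weak}, the following hold almost surely.
\begin{enumerate}
\item[(i)] For each $k$, $\Lambda_{k,n}\le mk\log n+(k+1)\log\log n$ for all large $n$.
\item[(ii)] For all large $n$, $\Lambda_{k,n}\le(m+4)k\log n$ simultaneously for all $k\in\mathbb{N}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:crit}
Assume A1--A3 and A5.
\begin{enumerate}
\item[(i)] For each $k$ there is a constant $C$ such that, almost surely for all large $n$, $S_n(u_\psi)\le C\log n-2n\rho(u_\psi)$ for every $\psi\in\mathbb{S}_k$.
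\item[(ii)] For $l=k_0+1$, we have $\Lambda_{l,n}-ml\log n\to-\infty$ in probability.
\end{enumerate}
\end{lem}

The next result shows that the divergence in Lemma~\ref{lem:crit}(ii) can be arbitrarily slow along a subsequence.

\begin{prop}\label{prop:lower}
Let $m\ge1$ and $l\ge2$, and let $n_j\ge j^{10}$, $j\in\mathbb{N}$, be integers. There are a cube $\mathbb{T}\subset\mathbb{R}^m$, a bounded $\phi$, and an $f_0$ satisfying A1--A5 with $k_0=l-1$, such that:
\begin{enumerate}
\item[(i)] $\Lambda_{l-1,n}=O_{\Prob}(1)$, and $\Lambda_{l-1,n}=O(\log\log n)$ almost surely;
\item[(ii)] almost surely, for all large $j$ and all $n\le n_j$,
\[
\Lambda_{l,n}\ge\frac{n}{n_j}\,ml\,(\log n_j-9\log j).
\]
\end{enumerate}
\end{prop}

These three results yield our main theorem.

\begin{thm}\label{thm:main}
Fix $m\ge1$, $2\le\bar k\le\infty$, and a penalty.
\begin{enumerate}
\item[(i)] Under A1--A3, A5, B1*, B2*, and B4, $\Prob(\hat k_n=k_0)\to1$.
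\item[(ii)] If $\Prob(\hat k_n=k_0)\to1$ for every $\phi$ and $f_0$ satisfying A1--A5, then B1* and B2* hold.
\end{enumerate}
In particular, when $\bar k<\infty$, B1* and B2* are necessary and sufficient for consistency under A1--A5.
\end{thm}

\begin{proof}
(i) Note that $\Lambda_{k_0,n}\ge0$. If $k<k_0$, then $\rho(u_\psi)$ is continuous and positive on the compact set $\mathbb{S}_k$. Lemma~\ref{lem:crit}(i) gives $\Lambda_{k,n}\le-cn$ eventually, almost surely, for some $c>0$. By B1*, such a $k$ is eventually strictly worse than $k_0$.

It remains to show that, with probability tending to one,
\begin{equation}\label{eq:over}
\Lambda_{l,n}\le D_{k_0+1,n}+\dots+D_{l,n}\qquad\text{for all }l\in[\bar k]\text{ with }l>k_0.
\end{equation}
By B4 and Lemma~\ref{lem:path}(ii), only finitely many $l$ need attention. For $l=k_0+1$, use B2* and Lemma~\ref{lem:crit}(ii). For $l\ge k_0+2$, the right-hand side of \eqref{eq:over} is at least $m(2l-1)\log n-O(1)$, so Lemma~\ref{lem:path}(i) suffices.

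(ii) Suppose that B2* fails at $l$. Choose increasing $n_j\ge j^{10}$ with $D_{l,n_j}\le ml\log n_j-j$. In the model of Proposition~\ref{prop:lower},
\[
\Lambda_{l,n_j}-\Lambda_{l-1,n_j}-D_{l,n_j}\ge j-9ml\log j-O_{\Prob}(1).
\]
Hence $\Prob(\hat k_{n_j}=k_0)\to0$, and B2* is necessary.

If B2* holds but B1* fails at $l$, then $D_{l,n}\ge cn$ along a subsequence, for some $c>0$. Let $\phi(\cdot;\theta)$ be the $\mathrm{N}(\theta,I_m)$ density, with $\mathbb{T}=[0,1]^m$. Take $f$ of order $l-1$ and put $f_0=(1-\eta)f+\eta\phi(\cdot;\theta)$, where $0<\eta<1$ and $\theta$ is not a component mean of $f$. Distinct normal densities are linearly independent, so $k_0=l$. By the GC property, $(\Lambda_{l,n}-\Lambda_{l-1,n})/n$ converges almost surely to a limit that is at most the Kullback--Leibler divergence $\mathfrak{K}(f_0,f)$. Convexity gives $\mathfrak{K}(f_0,f)\le\eta\,\mathfrak{K}(\phi(\cdot;\theta),f)<c$ for small $\eta$. Order $l-1$ is then eventually preferred to $k_0$ along the subsequence.
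\end{proof}

\begin{cor}\label{cor:min}
Let $2\le\bar k\le\infty$. The penalty $\alpha(k)n^{-1}\log n$ is consistent for all models satisfying A1--A5 if and only if $\alpha(l)-\alpha(l-1)\ge ml$ for all $l\in[\bar k]\setminus\{1\}$. Equality holds for
\begin{equation}\label{eq:min}
\pen^{\min}_{k,n}=\frac{mk(k+1)}{2}\,\frac{\log n}{n}.
\end{equation}
\end{cor}

\begin{proof}
B1* is automatic, and the stated inequality is B2*. It makes $\alpha$ grow at least quadratically, which gives B4.
\end{proof}

\begin{cor}\label{cor:bic}
For every $m\ge1$ and $1\le k_0<\bar k$, there is a model satisfying A1--A5 in which
\[
\frac{\Lambda_{k_0+1,n}-\Lambda_{k_0,n}}{\log n}\to m(k_0+1)\quad\text{almost surely}.
\]
In this model the BIC satisfies $\hat k_n>k_0$ for all large $n$, almost surely.
\end{cor}

\begin{proof}
Take $n_j=j^{10}\vee\lceil e^{\sqrt j}\rceil$ in Proposition~\ref{prop:lower}. Since $n_{j-1}/n_j\to1$ and $\log j=o(\log n_j)$, the limit follows from that proposition and Lemma~\ref{lem:path}(i). The limit exceeds $(m+1)/2$, so the BIC eventually prefers $k_0+1$ to $k_0$. Smaller orders are excluded as in Theorem~\ref{thm:main}.
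\end{proof}

\begin{thm}\label{thm:strong}
Under A1--A3, A5, B1*, B3, and B4, almost surely $\hat k_n=k_0$ for all large $n$.
\end{thm}

\begin{proof}
Underestimation was excluded almost surely in the proof of Theorem~\ref{thm:main}. By B3, B4, and Lemma~\ref{lem:path}, \eqref{eq:over} holds for all large $n$, almost surely.
\end{proof}

\begin{rem}
Let $\pen_{k,n}=kc_nn^{-1}\log n$, where $c_n\to\infty$ and $c_n\log n=o(n)$. Then B1*, B3, and B4 hold, even when $\bar k=\infty$. Thus the $\nu$-BIC and the $\epsilon$-BIC, with the usual multiplier $(m+1)k/2$, are almost surely consistent without a bound on the order.
\end{rem}

\begin{rem}
\citet[Sec.~4.1]{NN} observe that no penalty is minimal among those satisfying \eqref{eq:old}. Among all penalties that are consistent under A1--A5, there is a minimum up to terms of size $1/n$. The penalty \eqref{eq:min} is consistent, and the increments of any other consistent penalty are at least those of \eqref{eq:min} minus $O(1/n)$.
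\end{rem}

\subsection{Misspecification}

Under A2--A4, the risk $L_k=\min_{\psi\in\mathbb{S}_k}\{-P\log f_k(\cdot;\psi)\}$ is well defined whether or not $P$ is a mixture. We replace A1 and A5 by the following conditions.
\begin{description}
\item[A1*] The data are IID with law $P$, and $k\mapsto L_k$ attains its minimum over $[\bar k]$. We write $k_*$ for the smallest minimiser and $f_*\in\mathcal{M}_{k_*}^\phi$ for a density with risk $L_{k_*}$.
\item[A6] For some $H\in\mathcal{L}_1(P)$ and every $x$, the map $\theta\mapsto\log\{f_*(x)+\phi(x;\theta)\}$ is $H(x)$-Lipschitz.
\end{description}
The minimum in A1* is always attained when $\bar k<\infty$. Assumption A6 follows from A1 and A5. It also holds, whatever $f_*$ may be, if $\log\phi(x;\cdot)$ has a $P$-integrable Lipschitz constant, because $y\mapsto\log(f_*(x)+e^y)$ is $1$-Lipschitz.

\begin{thm}\label{thm:mis}
Under A1*, A2--A4, A6, B1*, B3, and B4, almost surely $\hat k_n=k_*$ for all large $n$.
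\end{thm}

\begin{proof}
A mixture lies between its smallest and largest component, so A4 makes $\{\log f:f\in\mathcal{M}_k^\phi\}$ a GC class. Hence $\Lambda_{k,n}/n\to L_{k_*}-L_k<0$ almost surely for $k<k_*$, whereas $\Lambda_{k_*,n}\ge0$. By B1*, these orders are eventually rejected. This completes the proof if $k_*=\bar k$.

If $k_*<\bar k$, then $f_*$ also minimises the risk over $\mathcal{M}_{k_*+1}^\phi$. That class contains $(1-\delta)f_*+\delta\phi(\cdot;\theta)$, so
\[
P\big[\delta^{-1}\log\{1+\delta(r_\theta-1)\}\big]\le0,\qquad0<\delta\le1/2.
\]
The integrand is at least $-2$. Letting $\delta\downarrow0$, Fatou's lemma gives $Pr_\theta\le1$. Together with A6, this is \eqref{eq:weak}. Lemma~\ref{lem:path}, B3, and B4 now give \eqref{eq:over} with $k_*$ in place of $k_0$, for all large $n$, almost surely.
\end{proof}

The inequality $Pr_\theta\le1$ is the population form of the gradient condition of \citet{Lindsay}. Its derivation from $L_k=L_{k+1}$ goes back to \citet{Leroux}, and \citet{Patilea} uses it for misspecified convex models. Previously, \citet[Sec.~2.4]{NN} showed that vanishing penalties select some optimal order, while selection of the smallest one was obtained from \citet{PanIC} under $D_{l,n}/\sqrt n\to\infty$. Since Theorem~\ref{thm:mis} includes all models satisfying A1--A5, its leading term $ml\log n$ cannot be lowered.

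\section{Example applications}\label{sec:ex}

We use the compact convex parameter sets of \citet[Sec.~3]{NN}. Locations are bounded, while scales, covariance eigenvalues, and degrees of freedom lie in compact subintervals of $(0,\infty)$. Assumptions A2, A3, and A5 are verified there for the first three families below. Consequently, \eqref{eq:min} is consistent for each of them under A1 alone, also when $\bar k=\infty$. For Theorem~\ref{thm:mis}, we check A4 and A6.

\subsection{Gaussian mixture models}

In dimension $p$, with unknown means and covariances, $m=p(p+3)/2$. Both $|\log\phi(x;\theta)|$ and the gradient of $\log\phi(x;\cdot)$ are bounded by $C(1+\|x\|^2)$. Thus A4 and A6 hold for every $P$ with finite second moments.

\subsection{Laplace mixture models}

Here $m=2$ and $\log\phi(x;\theta)=\log(\gamma/2)-\gamma|x-\mu|$, so \eqref{eq:min} equals $k(k+1)n^{-1}\log n$. The log-density and its Lipschitz constant are bounded in absolute value by $C(1+|x|)$. Thus A4 and A6 hold whenever $P$ has a finite mean.

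\subsection{Student $t$ mixture models}

With unknown location, scale, and degrees of freedom, $m=3$. The derivatives of $\log\phi$ in the first two parameters are bounded. The derivative in the third, and $\log\phi$ itself, are bounded in absolute value by $C\{1+\log(1+|x|)\}$. A logarithmic moment of $P$ therefore suffices.

\subsection{Mixture of regression models}

The density of the covariates cancels from every likelihood ratio, so the conditional and joint likelihoods select the same order \citep[Sec.~3.4]{NN}. Each of our consistency results therefore applies whenever the joint component density meets its hypotheses.

\section{Limitations}\label{sec:lim}

The necessity in Theorem~\ref{thm:main} concerns the whole class defined by A1--A5. A particular family may allow much smaller penalties, as the results of \citet{Keribin} and \citet{GvH} show. The family of Proposition~\ref{prop:lower} is built for the purpose, and its mixing measures are not identifiable. We do not determine the threshold when identifiability is added to A1--A5.

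Our comparisons are also asymptotic. Although \eqref{eq:min} is of smaller order than the $\nu$-BIC penalty, it is numerically larger at realistic sample sizes when $\nu\ge3$. Finally, for almost sure consistency and under misspecification, the necessary condition B2* and the sufficient condition B3 differ by a multiple of $\log\log n$.

\section{Discussion}\label{sec:disc}

The proofs explain the value $ml\log n$. An integrable Lipschitz constant allows the likelihood to distinguish about $n^m$ values of each component parameter. Moreover, adding one component can give access to a different representation of $f_0$, near which all $l$ components can be tuned to the sample. This offers about $n^{ml}$ choices. The mixing weights add nothing to the threshold, because the minimality of $k_0$ leaves at most one poorly determined direction among $k_0+1$ weights, and Lemma~\ref{lem:segment} controls that direction.

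It follows that some enlargement of the BIC, as proposed by \citet{NN}, is needed under their assumptions, and \eqref{eq:min} is the least one of BIC form that works. The corresponding thresholds for dependent data and for mixtures of experts are natural subjects for further study.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:hull}}

Write $u_\pi=\sum_z\pi_zu_z$.

(i) Round each $\pi_z$ up to a multiple of $1/n$. This gives at most $(n+1)^k$ functions $v\ge u_\pi$, each with $\E e^{S_n(v)}\le(1+k/n)^n\le e^k$. Apply Markov's inequality and a union bound.

(ii) Put $\beta=4k+4$, and let $\mathbb{K}$ be the compact convex set of probability vectors $\pi$ with $\rho(u_\pi)\le\beta t/M$. Throughout, $M/2\le n\le M$.

For $\pi\notin\mathbb{K}$, round the weights up to multiples of $M^{-2}$. The resulting $v\ge u_\pi$ satisfies $P\sqrt v\le P\sqrt{u_\pi}+\sqrt k/M$, so
\[
\Prob\{S_n(v)\ge0\}\le(P\sqrt v)^n\le e^{\sqrt k-\beta t/2}.
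\]
There are at most $M(M^2+1)^k\le2^ke^{(2k+1)t}$ pairs $(n,v)$. Weights outside $\mathbb{K}$ therefore contribute at most $2^ke^{\sqrt k}e^{-t}$ to the probability.

Suppose that $\mathbb{K}$ is nonempty. Let $\mu$ be the uniform distribution on $\mathbb{K}$ within its affine hull, which has dimension at most $k-1$. With $\delta=1/(2t)\le1/2$, define
\[
W_n=\int e^{S_n(\delta+(1-\delta)u_y)}\mu(\mathrm{d}y),\qquad Z_n=\int e^{-S_n((1+u_y)/2)}\mu(\mathrm{d}y).
\]
Then $W_n$ is a nonnegative supermartingale with $W_0=1$. Also,
\[
\frac{2}{1+u}=2-\sqrt u+\frac{\sqrt u\,(\sqrt u-1)^2}{1+u}\le2-\sqrt u+\frac{(\sqrt u-1)^2}{2},
\]
so $P\{2/(1+u_y)\}\le1+2\rho(u_y)$ and $\E Z_n\le e^{2\beta t}$. Outside an event of probability $Me^{-2t}\le e^{-t}$, we thus have $Z_n\le e^{(2\beta+2)t}$ for all $n\le M$.

Fix $\pi\in\mathbb{K}$. The map $y\mapsto y'=\pi+\delta(y-\pi)/(1-\delta)$ sends $\mathbb{K}$ into itself and multiplies volume by at least $\delta^{k-1}$. Moreover,
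\[
\delta+(1-\delta)u_{y'}=(1-2\delta)u_\pi+2\delta\,\frac{1+u_y}{2}.
\]
Concavity of the logarithm, followed by Jensen's inequality for $x\mapsto x^{-2\delta}$, gives
\[
W_n\ge\delta^{k-1}e^{(1-2\delta)S_n(u_\pi)}Z_n^{-2\delta}.
\]
Outside the exceptional event, $S_n(u_\pi)\ge t$ therefore implies $W_n\ge(2t)^{1-k}e^{t-2\beta-3}$. Ville's inequality completes the proof.\qed

\subsection*{Proof of Lemma~\ref{lem:segment}}

Write $u_s=u(1+sw)$ and $Y_s=Y(u_s)$. All integrals in $s$ are over $[-1/2,1/2]$. Put
\[
V=\sum_{i=1}^Nw(X_i)^2,\qquad J^2=nP(uw^2).
\]
We have $\E e^{Y_s}=1$. Under the probability measure $\mathrm{dP}_s=e^{Y_s}\mathrm{dP}$, with expectation $\E_s$, the sample is a Poisson process with intensity $nu_s\dd P$. Markov's inequality handles the endpoints $s=\pm1/2$ and the case $J=0$, so assume $J>0$. Let $\mathcal{E}_t$ be the event that the maximum lies in $[t,t+1)$ and is attained at an interior point $\hat s$. It suffices to prove $\Prob(\mathcal{E}_t)\le Ce^{-t}$ and to sum over $t,t+1,\dots$.

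The second derivative of $s\mapsto Y_s$ is at least $-4V$. On $\mathcal{E}_t$ we therefore have $Y_s\ge Y_{\hat s}-2V(s-\hat s)^2$, so $|Y_s-t|\le1$ on an interval of length at least $1/(2+2\sqrt V)$. Changing measure,
\[
\Prob(\mathcal{E}_t)\le2e^{1-t}\int\E_s\big[(1+\sqrt V)\one\{|Y_s-t|\le1\}\big]\dd s.
\]
Let $\sigma_s^2=\E_sV\le4J^2$. The variance of $V$ under $\Prob_s$ is $nP(u_sw^4)\le\sigma_s^2$, whence $\E_s|\sqrt V-\sigma_s|\le\E_s|V-\sigma_s^2|/\sigma_s\le1$. It follows that
\begin{equation}\label{eq:occupation}
\Prob(\mathcal{E}_t)\le4e^{1-t}\Big\{1+J\int\Prob_s(|Y_s-t|\le1)\dd s\Big\}.
\end{equation}

The characteristic function is $\E_se^{\ii\omega Y_s}=e^{\Phi_\omega(s)}$, where
\[
\Phi_\omega(s)=nP\big[u_s^{1+\ii\omega}-1-(1+\ii\omega)(u_s-1)\big].
\]
The Fej\'er kernel $y\mapsto\int_{-1}^1(1-|x|)e^{\ii xy/20}\dd x$ is nonnegative, and it is at least $1/2$ on $[-1,1]$. Hence
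\[
\int\Prob_s(|Y_s-t|\le1)\dd s\le40\int_{-1/20}^{1/20}\Big|\int e^{\Phi_\omega(s)}\dd s\Big|\dd\omega.
\]
In view of \eqref{eq:occupation} and conjugate symmetry, it remains to show that
\begin{equation}\label{eq:osc}
J\,\Big|\int e^{\Phi_\omega(s)}\dd s\Big|\le C\omega^{-1/2},\qquad0<\omega\le1/20.
\end{equation}

Define the probability measure $\mathrm{d}Q=nJ^{-2}uw^2\dd P$. Direct calculation, with differentiation justified by $Pu<\infty$, gives
\[
\operatorname{Re}\Phi_\omega(s)=-\frac n2P\big[u_s|u_s^{\ii\omega}-1|^2\big],\qquad\Phi_\omega''(s)=\ii\omega J^2\,Q\Big[\frac{(1+\ii\omega)u_s^{\ii\omega}}{1+sw}\Big].
\]
Note also that $|u_s^{\ii\omega}-u^{\ii\omega}|\le\omega\log2\le1/20$.

Suppose first that $Q|u^{\ii\omega}-1|>1/10$. Then $Q|u_s^{\ii\omega}-1|\ge1/20$ for all $s$. Since $u_s\ge uw^2/2$, we get $\operatorname{Re}\Phi_\omega(s)\le-J^2/1600$, and \eqref{eq:osc} follows.

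Otherwise, $Q|(1+\ii\omega)u_s^{\ii\omega}-1|\le1/5$ for all $s$. We have $2/3\le(1+sw)^{-1}\le2$ and $2/3-2/5>1/4$. With $\lambda=\omega J^2/4$, this yields
\[
\operatorname{Im}\Phi_\omega''\ge\lambda,\qquad|\Phi_\omega''|\le12\lambda.
\]
We now follow the proof of van der Corput's lemma. If $s_0$ minimises $|\operatorname{Im}\Phi_\omega'|$ over $[-1/2,1/2]$, then $|\Phi_\omega'(s)|\ge\lambda|s-s_0|$. Since $|e^{\Phi_\omega}|\le1$, the set $|s-s_0|\le\lambda^{-1/2}$ contributes at most $2\lambda^{-1/2}$ to the integral. On each of the at most two remaining intervals,
\[
\Big|\int e^{\Phi_\omega}\Big|=\Big|\Big[\frac{e^{\Phi_\omega}}{\Phi_\omega'}\Big]+\int\frac{e^{\Phi_\omega}\Phi_\omega''}{(\Phi_\omega')^2}\Big|\le14\lambda^{-1/2}.
\]
This proves \eqref{eq:osc}.\qed

\subsection*{Proof of Lemma~\ref{lem:path}}

Take a $1/M$-net of $\mathbb{T}$ with at most $CM^m$ points. If $\theta'$ is a net point within $1/M$ of $\theta$, then \eqref{eq:weak} gives
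\[
r_\theta\le e^{H/M}(1+r_{\theta'})-1\le e^{H/M}(r_{\theta'}+H/M).
\]
The functions $\tilde r_{\theta'}=(r_{\theta'}+H/M)/(1+PH/M)$ have mean at most one. For $n\le M$,
\[
\Lambda_{k,n}\le P_nH+PH+\max_{\theta_1',\dots,\theta_k'}\max_\pi S_n\Big(\sum_z\pi_z\tilde r_{\theta_z'}\Big).
\]
The first two terms are bounded almost surely and do not depend on $k$.

For (i), take $M=2^j$ and $t=mk\log M+(k+\frac12)\log\log M$. By Lemma~\ref{lem:hull}(ii) and a union bound, the last term reaches $t$ for some $n\in[M/2,M]$ with probability $O(j^{-3/2})$.

For (ii), take $M=n$. By Lemma~\ref{lem:hull}(i), the last term reaches $(m+3)k\log n$ for some $k$ with probability at most $\sum_{k\ge1}(Cn^{-2})^k=O(n^{-2})$. The Borel--Cantelli lemma proves both claims.\qed

\subsection*{Proof of Lemma~\ref{lem:crit}}

(i) By \eqref{eq:lip}, $|u_\psi-u_{\psi'}|\le H\|\psi-\psi'\|_1$. An $n^{-2}$-net of $\mathbb{S}_k$ thus gives polynomially many functions $v$ such that each $u_\psi$ satisfies $u_\psi\le v\le u_\psi+2H/n^2$ for one of them. For that $v$, we have $P\sqrt v\le1-\rho(u_\psi)+\sqrt{2PH}/n$. By Markov's inequality,
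\[
\Prob\{S_n(v)\ge2n\log P\sqrt v+C\log n\}\le n^{-C/2}.
\]
For large $C$, a union bound and the Borel--Cantelli lemma give (i).

\medskip
(ii) We show that the maximum likelihood is nearly attained on one of at most $C(n/K)^{ml}$ deterministic segments, where $K$ can be taken arbitrarily large.

\medskip\noindent\emph{Step 1: a Poisson sample size.}
Let $N$ and $Y$ be as in Lemma~\ref{lem:segment}. Let $\hat u_n$ attain $\Lambda_{l,n}\ge0$. By (i), $\rho(\hat u_n)\le Cn^{-1}\log n$ eventually, almost surely. Given $X_1,\dots,X_n$, the product $T=\prod_{i=n+1}^{n+j}\hat u_n(X_i)$ satisfies
\[
\E\big[(\sqrt T-1)^2\mid X_1,\dots,X_n\big]=2\{1-(1-\rho(\hat u_n))^j\}\le2j\rho(\hat u_n).
\]
This tends to zero uniformly over $0\le j\le n^{3/4}$. Since $\Prob(0\le N-n\le n^{3/4})\to1/2$, we obtain
\[
\Prob(\Lambda_{l,N}\ge t-1)\ge\tfrac12\Prob(\Lambda_{l,n}\ge t)-o(1),
\]
uniformly in $t$. It therefore suffices to prove, for each fixed $A$, that
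\begin{equation}\label{eq:goal}
\Prob(\Lambda_{l,N}\ge ml\log n-A)\to0.
\end{equation}

\medskip\noindent\emph{Step 2: very small weights.}
Suppose that some weight of $\psi\in\mathbb{S}_l$ is at most $n^{-1/2}$. Round the corresponding component parameter to an $n^{-1/2}$-net and the others to a $1/n$-net. Then $u_\psi\le\sum_z\pi_z(r_{\theta_z'}+2H/n)$, and there are $O(n^{ml-m/2})$ possible vectors $(\theta'_z)$. Divide by $1+2PH/n$ and apply Lemma~\ref{lem:hull}(ii), with $M=\lceil3n/2\rceil$ and $t=(ml-\frac14)\log n$. With probability tending to one, $N\in[M/2,M]$ and all such $\psi$ satisfy $S_N(u_\psi)\le t+4PH$. In proving \eqref{eq:goal}, we may thus restrict attention to the event that the maximiser $\hat\psi$ of $S_N(u_\psi)$ has all weights above $n^{-1/2}$.

\medskip\noindent\emph{Step 3: the likelihood equations.}
For $\psi\in\mathbb{S}_l$, abbreviate
\[
a_z=\pi_zr_{\theta_z},\qquad u=\sum_za_z,\qquad g_z=\frac{a_z}{u\vee\frac12}.
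\]
Then $0\le a_z/u-g_z\le(1-2u)_+$, and $P(1-2u)_+\le P(u<\frac12)\le C\rho(u)$. The functions $g_z$ and $(1-2u)_+$ take values in $[0,1]$ and are $CH$-Lipschitz in $\psi$, so \eqref{eq:donsker} applies to both classes. At $\psi=\hat\psi$, stationarity in the weights gives
\begin{equation}\label{eq:score}
P_N(a_z/u)=\pi_z=Pa_z.
\end{equation}
Consequently, at $\psi=\hat\psi$,
\[
|P[g_z(u-1)]|\le|(P_N-P)g_z|+(P_N+P)(1-2u)_+=O_{\Prob}(n^{-1/2}).
\]
Fix $\eta>0$. We can choose $K_1$ so that, after discarding an event of probability at most $\eta$ for large $n$, we have $|N-n|\le K_1\sqrt n$ and $\hat\psi$ lies in the deterministic set
\[
\mathbb{D}_n=\Big\{\psi:\ \min_z\pi_z>\frac1{\sqrt n},\ \ \rho(u)\le\frac{K_1\log n}{n},\ \ \max_z|P[g_z(u-1)]|\le\frac{K_1}{\sqrt n}\Big\}.
\]
Now fix $K\ge1$. In the rest of the proof, $C$ may depend on $K_1$ but \emph{not on $K$}. Statements hold for all $n$ beyond a threshold that may depend on $K$.

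\medskip\noindent\emph{Step 4: only one direction of the weights is free.}
Let $\Gamma(\psi)$ be the symmetric positive semidefinite $l\times l$ matrix with entries $P(g_ya_z)$. It is continuous in $\psi$, by dominated convergence. If $\rho(u)=0$, then $u=1$ almost everywhere, and $\Gamma(\psi)$ is the Gram matrix of $a_1,\dots,a_l$ in $\mathcal{L}_2(P)$. Let $q$ be its rank. By Carath\'eodory's theorem for cones, $1$ is a nonnegative combination of at most $q$ of the $r_{\theta_z}$. Integration shows that the coefficients sum to one, so $q\ge k_0=l-1$. By compactness of $\mathbb{S}_l$, the second smallest eigenvalue of $\Gamma(\psi)$ is therefore bounded below by a fixed positive constant on $\mathbb{D}_n$, for large $n$.

Put $\gamma=\{1+1/(2l)\}^{-1}$. For each integer $i\ge0$ with $\gamma^i>n^{-1/2}$, partition $\mathbb{T}$ into at most $C(n\gamma^i/K)^m$ sets of $\|\cdot\|_1$-diameter at most $K/(n\gamma^i)$. Pair each of these sets with the weight interval $(\gamma^{i+1},\gamma^i]$. Summing over $i$ and taking $l$-fold products, we cover $\mathbb{D}_n$ by at most $C(n/K)^{ml}$ cells. In each cell that meets $\mathbb{D}_n$, fix a point $\psi^\circ\in\mathbb{D}_n$, with associated functions $a_z^\circ,u^\circ,g_z^\circ$. Fix also a unit eigenvector $\xi$ for the smallest eigenvalue of $\Gamma(\psi^\circ)$.

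For $\psi\in\mathbb{D}_n$ in the same cell, put $v_z=\pi_z/\pi_z^\circ-1$ and $\tilde a_z=\pi_z^\circ r_{\theta_z}=a_z/(1+v_z)$. Then $\|v\|_2\le1/2$ and $|\tilde a_z-a_z^\circ|\le KH/n$. Hence
\[
\Big|g_z^\circ-\frac{g_z}{1+v_z}\Big|\le\frac{KH/n+|u-u^\circ|}{u\vee\frac12}.
\]
We have $|u-1|/(u\vee\frac12)\le\min\{2,4|\sqrt u-1|\}$. We also have $|u-1|\le2|\sqrt u-1|+(\sqrt u-1)^2$, and likewise for $u^\circ$. Therefore
\[
P\Big|\Big(g_z^\circ-\frac{g_z}{1+v_z}\Big)(u-1)\Big|\le\frac{2K\,PH}{n}+C\{\rho(u)+\rho(u^\circ)\}\le\frac1{\sqrt n}.
\]
Since $\psi$ and $\psi^\circ$ both belong to $\mathbb{D}_n$, it follows that $|P[g_z^\circ(u-u^\circ)]|\le Cn^{-1/2}$. Finally, $|u-u^\circ-\sum_zv_za_z^\circ|\le2lKH/n$, and so $\|\Gamma(\psi^\circ)v\|_2\le Cn^{-1/2}$. The eigenvalue bound now gives the orthogonal decomposition
\begin{equation}\label{eq:line}
v=s\xi+v^\perp,\qquad|s|\le1/2,\qquad\|v^\perp\|_2\le Cn^{-1/2}.
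\end{equation}

\medskip\noindent\emph{Step 5: passage to a deterministic segment.}
Apply Step 4 to $\psi=\hat\psi$, so that $Y(u)=\Lambda_{l,N}$. With $s$ as in \eqref{eq:line} and $K'=2lK$, define
\[
u'=\sum_z(1+s\xi_z)\tilde a_z,\qquad u''=\sum_z(1+s\xi_z)a_z^\circ,\qquad U_s=u''+\frac{K'H}{n}\one\{u^\circ<\tfrac12\}.
\]
First, $u'=u(1-\sum_zb_za_z/u)$, where $b_z=v_z^\perp/(1+v_z)$ satisfies $|b_z|\le Cn^{-1/2}$. Use \eqref{eq:score} and the inequality $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$ to get
\begin{equation}\label{eq:first}
Y(u')-Y(u)\ge-(N-n)\sum_zb_z\pi_z-N\max_zb_z^2\ge-C.
\end{equation}

Next, $d=n(u'-u'')$ satisfies $Pd=0$ and $|d|\le K'H$. Put $F=H\,(1\wedge|u''-1|)$. Where $u^\circ<1/2$, we have $u'\le U_s$ and $u''\le3/4$, so that $H\le4F$. Elsewhere, $U_s=u''\ge1/4$, so that $n\log(u'/U_s)\le d/u''$ and $|1/u''-1|\le4(1\wedge|u''-1|)$. In both cases, $n\log(u'/U_s)\le d+4K'F$. Also, $n(PU_s-Pu')\le4K'PF$. Thus
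\begin{equation}\label{eq:second}
Y(u')-Y(U_s)\le\frac Nn\,(P_Nd+4K'P_NF)+4K'PF.
\end{equation}
We claim that the right-hand side is $o_{\Prob}(1)$ for fixed $K$.

We have $P|u''-1|\le P|u-1|+Cn^{-1/2}\le C\sqrt{n^{-1}\log n}$. Since $H$ is integrable, $PF\to0$ uniformly. The functions $H\,(1\wedge|\sum_zw_zr_{\theta_z}-1|)$, indexed by $w\in[0,2]^l$ and $(\theta_z)\in\mathbb{T}^l$, form a GC class that contains $F$. Hence $P_NF=o_{\Prob}(1)$.

The function $d$ belongs to the deterministic class of all $n\sum_zw_z(r_{\theta_z}-r_{\theta_z'})$ that have $w\in[0,2]^l$ and are bounded in absolute value by $K'H$. These functions have mean zero. By \eqref{eq:lip}, polynomially many of them approximate all the others to within $H/n$, pointwise. For each of these finitely many functions, and conditionally on $N\ge n/2$, Hoeffding's inequality gives
\[
\Prob\big\{|(P_N-P)(d\,\one\{H\le n^{1/4}\})|>\delta\big\}\le2\exp\{-\delta^2\sqrt n/(4K'^2)\}.
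\]
The truncation error is at most $K'(P_N+P)(H\one\{H>n^{1/4}\})=o_{\Prob}(1)$. A union bound shows that $P_Nd=o_{\Prob}(1)$ uniformly over the class, which proves the claim.

\medskip\noindent\emph{Step 6: conclusion.}
Outside an event of probability $\eta+o(1)$, \eqref{eq:first} and \eqref{eq:second} show that the event in \eqref{eq:goal} forces
\[
\max_{|s|\le1/2}Y(U_s)\ge ml\log n-A-C
\]
for one of the cells. For a given cell, $U_s=U_0(1+sw)$, where $U_0$ and $w=\sum_z\xi_za_z^\circ/U_0$ are deterministic and $|w|\le1$. Lemma~\ref{lem:segment} and a union bound over the cells yield
\[
\limsup_{n\to\infty}\Prob(\Lambda_{l,N}\ge ml\log n-A)\le\eta+Ce^AK^{-ml}.
\]
Let $K\to\infty$, and then $\eta\to0$.\qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

Each component will gain likelihood by removing mass from a set that contains no observations. The following lemma supplies enough candidate sets at a small Lipschitz cost. Its proof uses the second moment method on a dyadic tree.

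\begin{lem}\label{lem:holes}
For each $m$ there is a constant $C_m\ge3$ with the following property. Let $b\ge C_m$ and $n\ge b^5$ be integers, let $P$ be nonatomic, and let $P(\mathbb{A})=4mbn^{-3/4}$. Then there are measurable functions $h_\theta:\mathbb{X}\to[0,1]$, $\theta\in\mathbb{R}^m$, such that:
\begin{enumerate}
\item[(a)] $h_\theta(x)=0$ unless $x\in\mathbb{A}$ and $\theta$ lies in a fixed cube of side $6/b$;
\item[(b)] $|h_\theta-h_{\theta'}|\le G\|\theta-\theta'\|_1$, where $G$ vanishes outside $\mathbb{A}$ and $PG\le6m/b$;
\item[(c)] with probability at least $1-C_m/b$, some $\theta$ satisfies $nPh_\theta=m\lfloor\log(n/b^4)\rfloor$ and $h_\theta(X_1)=\dots=h_\theta(X_n)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\zeta=b^2/n$, $R=\lfloor n/b^3\rfloor$, and $I=\lfloor\log(n/b^4)\rfloor$, so that $e^I\le2R/b$. Let $\mathbb{L}=\{0,\dots,R-1\}^m$. Choose disjoint sets $\mathbb{A}_i\subset\mathbb{A}$, $0\le i<I$, with $P(\mathbb{A}_i)=mb(5/4)^i/n$. There is room for them because $(5/4)^I\le n^{1/4}$. Within $\mathbb{A}_i$, choose sets $\mathbb{B}_{i,c}$, $c\in\mathbb{L}$, that have $P$-measure $m/n$ and are independent under $P(\cdot\mid\mathbb{A}_i)$. For $a\in\mathbb{L}$, with floors taken coordinatewise, define
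\[
\mathbb{B}_a=\bigcup_{0\le i<I}\mathbb{B}_{i,\lfloor a/2^i\rfloor},\qquad y(a)=\zeta\sum_{i\ge0}(3/2)^i\lfloor a/2^i\rfloor\in[0,4\zeta R]^m.
\]
Each summand of $y(a)$ is coordinatewise nondecreasing in $a$. Thus $\lfloor a/2^i\rfloor\ne\lfloor a'/2^i\rfloor$ implies $\|y(a)-y(a')\|_\infty\ge\zeta(3/2)^i$. For $x\in\mathbb{A}_i$, set
\[
h_\theta(x)=\max_{a:\,x\in\mathbb{B}_a}\Big(1-\frac{\|\theta-y(a)\|_\infty}{\zeta(3/2)^i}\Big)_+,
\]
where an empty maximum is zero. Set $h_\theta=0$ outside the $\mathbb{A}_i$. The separation of the points $y(a)$ gives $h_{y(a)}=\one_{\mathbb{B}_a}$. Property (a) holds because $(3/2)^I\le R$ and $6\zeta R\le6/b$. Property (b) holds with $G=\zeta^{-1}(2/3)^i$ on $\mathbb{A}_i$, because $PG\le(m/b)\sum_i(5/6)^i$.

For (c), let $Z$ count the $a\in\mathbb{L}$ for which $\mathbb{B}_a$ contains no observation, and put $\mu=nP(\mathbb{B}_a)=mI$. If $i$ is the least index with $\lfloor a/2^i\rfloor=\lfloor a'/2^i\rfloor$, then
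\[
nP(\mathbb{B}_a\cap\mathbb{B}_{a'})\le m(I-i)_++\frac mb\sum_{i'\ge0}(4/5)^{i'}=m(I-i)_++\frac{5m}{b}.
\]
For given $a$ and $i$, there are at most $2^{mi}$ such $a'$. For large $C_m$ we have $\mu\le n/2$, so a single set is missed with probability $(1-\mu/n)^n\ge e^{-\mu-\mu^2/n}$. Two sets are both missed with probability at most $\exp\{-2\mu+nP(\mathbb{B}_a\cap\mathbb{B}_{a'})\}$. Therefore
\[
\frac{\E Z^2}{(\E Z)^2}\le e^{2\mu^2/n+5m/b}\Big\{1+\frac{e^{mI}}{R^m}\sum_{i\ge0}(2/e)^{mi}\Big\}\le e^{2\mu^2/n+5m/b}\Big(1+\frac8b\Big).
\]
Since $\mu\le m\log n$ and $n\ge b^5$, the right-hand side is at most $1+C_m/b$. Chebyshev's inequality gives $\Prob(Z=0)\le C_m/b$.
\end{proof}

\noindent\emph{The model.}
Let $\mathbb{X}=[l]\times[0,1]$, let $\mathfrak{m}=P$ be the uniform probability measure, and let $f_0=1$. Write $\mathbb{X}_z=\{z\}\times[0,1]$ and $\mathbb{U}=[l]\times[1/2,1]$. Split $[1/2,1]$ into intervals $\mathbb{I}_1,\dots,\mathbb{I}_{l-1}$ of equal length. Inside a large cube $\mathbb{T}\subset\mathbb{R}^m$, choose closed unit cubes $\mathbb{T}_1,\dots,\mathbb{T}_l$ and points $\tau_1,\dots,\tau_{l-1}$, at mutual Euclidean distances greater than $2$. Call these $2l-1$ convex sets the pieces.

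Put $b_j=j^2$. The series $\sum_jb_j^{-1}$ and $\sum_jb_jn_j^{-3/4}\log n_j$ both converge. For a sufficiently large $j_0$, we can therefore choose disjoint intervals $\mathbb{J}_j\subset[0,1/2)$, $j\ge j_0$, with $P(\{z\}\times\mathbb{J}_j)=4mb_jn_j^{-3/4}$. For each $z\in[l]$ and $j\ge j_0$, apply Lemma~\ref{lem:holes} to $b_j$, $n_j$, and $\{z\}\times\mathbb{J}_j$. Translate the parameter cubes so that they are disjoint subsets of $\mathbb{T}_z$, which is also possible for large $j_0$. For $\theta\in\mathbb{T}_z$, let $h_\theta$ be the sum over $j$ of the resulting functions. At most one summand is nonzero, $0\le h_\theta\le\one_{\mathbb{X}_z}$, and $h_\theta$ has an integrable Lipschitz constant.

Let $\varepsilon=1/n_j$ on $[l]\times\mathbb{J}_j$, and $\varepsilon=1/2$ elsewhere. Then $P|\log\varepsilon|<\infty$. On the pieces, define the densities
\begin{align*}
\phi(\cdot;\theta)&=\varepsilon+l(1-\varepsilon)(\one_{\mathbb{X}_z}-h_\theta)+lP[(1-\varepsilon)h_\theta],\qquad\theta\in\mathbb{T}_z,\\
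\phi(\cdot;\tau_i)&=1-\tfrac12\one_{\mathbb{U}}+\tfrac12(l-1)\one_{[l]\times\mathbb{I}_i}.
\end{align*}
Let $g=\frac12+\one_{\mathbb{U}}$, which is also a density, and extend $\phi$ to $\mathbb{T}$ by
\[
\phi(\cdot;\theta)=g+\sum_{\mathbb{V}}\{1-\operatorname{dist}(\theta,\mathbb{V})\}_+\{\phi(\cdot;p_{\mathbb{V}}(\theta))-g\}.
\]
Here $\mathbb{V}$ runs over the pieces, and $p_{\mathbb{V}}$ is the Euclidean projection onto $\mathbb{V}$. At most one term of the sum is nonzero, so $\phi(\cdot;\theta)$ is a density with $\varepsilon\le\phi\le l+1$. Distances to convex sets and projections onto them are Lipschitz. Hence A2--A5 hold.

\medskip\noindent\emph{The true order and claim (i).}
The average of the $\phi(\cdot;\tau_i)$ is $1$. Conversely, suppose that a mixture of at most $l-1$ components equals $1$ almost everywhere. Every component gives $\mathbb{U}$ mass at least $1/2$, with strict inequality off the pieces. All components with positive weight therefore lie on the pieces. Let $w_z$ be the total weight on $\mathbb{T}_z$, and $w_i'$ that on $\tau_i$. On $\{z\}\times\mathbb{I}_i$, the mixture equals
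\[
c+\tfrac12lw_z+\tfrac12(l-1)w_i',
\]
where $c$ depends on neither $z$ nor $i$. So the $w_z$ are all equal, and so are the $w_i'$. There are fewer than $l$ components, so some $w_z$ is zero. Hence every $w_z$ is zero and every $w_i'$ is $1/(l-1)$. Thus $k_0=l-1$, and the representation in $\mathbb{S}_{l-1}$ is unique up to relabelling.

By Lemma~\ref{lem:crit}(i) and compactness, almost surely for large $n$, each component parameter of a maximiser over $\mathbb{S}_{l-1}$ is within distance $1$ of some $\tau_i$. The fitted density is then constant on each of the $l$ sets $\mathbb{X}\setminus\mathbb{U}$ and $[l]\times\mathbb{I}_i$. Therefore $\Lambda_{l-1,n}$ lies between zero and the multinomial log-likelihood ratio for this partition, which is at most Pearson's statistic. The central limit theorem and the law of the iterated logarithm give (i).

\medskip\noindent\emph{Claim (ii).}
Put $I_j=\lfloor\log(n_j/j^8)\rfloor$. By Lemma~\ref{lem:holes}(c) and the Borel--Cantelli lemma, almost surely for all large $j$, there are $\theta_z\in\mathbb{T}_z$, $z\in[l]$, such that $n_jPh_{\theta_z}=mI_j$, the function $h_{\theta_z}$ is supported in $\{z\}\times\mathbb{J}_j$, and it vanishes at $X_1,\dots,X_{n_j}$. The mixture of these components with equal weights is
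\[
1-(1-\varepsilon)\sum_zh_{\theta_z}+\sum_zP[(1-\varepsilon)h_{\theta_z}].
\]
At each of the first $n_j$ observations, it equals $1+(1-1/n_j)\,mlI_j/n_j$. For all $n\le n_j$ we conclude that
\[
\Lambda_{l,n}\ge n\log\Big\{1+\Big(1-\frac1{n_j}\Big)\frac{mlI_j}{n_j}\Big\}=\frac{n}{n_j}\{mlI_j-o(1)\},
\]
where the $o(1)$ term depends only on $j$. Since $I_j\ge\log n_j-8\log j-1$, claim (ii) follows.\qed

\end{document}
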